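\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\allowdisplaybreaks

\title{\bf A Short Proof of the Token-dependent Rates\\ of Frequency-aware SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

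\begin{document}
\maketitle

\begin{abstract}
Frequency-aware SGD (FA-SGD) trains an embedding table with larger learning rates for rarer tokens. Li et al.\ showed that, for non-convex losses, the expected squared gradient of a token of frequency $p_k$ has a bound whose leading term scales as $\sqrt{p_k/T}$ after $T$ iterations. A much longer argument gave the same rate for CF-SGD, which estimates the frequencies with counters, provided that the gradient is bounded and $T$ is large. We give a short, self-contained proof of both results, with explicit constants. For FA-SGD, we average Taylor's inequality over the data and telescope. For CF-SGD, we first multiply the optimality gap by an affine function of the token's counter. This weight replaces the whole concentration argument of the original proof. It also shows that neither the gradient bound nor the condition on $T$ is needed.
\end{abstract}

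\section{Introduction}

An embedding model keeps one vector for each token, such as a user, an item or a word. A training example touches only a few of these vectors, and some are touched far more often than others. \citet{li2022frequency} proposed two algorithms that exploit this imbalance. FA-SGD gives a token of frequency $p_k$ a learning rate proportional to $1/\sqrt{p_k}$, up to a cap. CF-SGD, the version used in their experiments, replaces $p_k$ by the empirical frequency observed so far. Their main result is that both algorithms converge at a token-dependent rate, whose leading term carries a factor $\sqrt{p_k}$.

Their proof for FA-SGD computes the Hessian blocks of the objective, follows the sampled user and item separately, and balances four error terms. Their proof for CF-SGD must also deal with learning rates that are correlated with the iterates. It applies a tail bound to the counters, introduces a warm-up time for every token, and splits both sides of the descent inequality into good and bad events. A uniform gradient bound pays for the bad events on one side, and a lower bound on $T$ absorbs that cost. The authors expected the gradient bound to be removable by a finer analysis.

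\begin{tcolorbox}[colback=gray!8,colbacktitle=blue!15,coltitle=black,title={\textbf{Question}}]
\textit{Do the token-dependent rates follow from a single telescoping sum, even when the frequencies are estimated online?}
\end{tcolorbox}

\textbf{Our contributions.} We show that they do.
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=*]
\item For FA-SGD we keep the classical descent argument, as \citet{li2022frequency} do, and remove the computations around it. Averaging Taylor's inequality for the loss bounds all rows at once, so we need neither the Hessian of the objective nor separate cases for users and items. The noise per step is then at most $1/T$ times the initial gap, which leaves nothing to balance. The same lines prove their bound for standard SGD.
\item For CF-SGD we give a different argument. We telescope the optimality gap multiplied by a weight that grows with the counter, so that the weight is large whenever the learning rate is small. The proof uses no tail bound, warm-up time or gradient bound, and it holds for every $T\ge1$.
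\end{itemize}
Appendix~\ref{sec:analysis} contains the complete proofs. They invoke no result from \citet{li2022frequency} or from the works below.

\subsection{Related Literature}

\textbf{Descent arguments for non-convex SGD.}
The algorithms, assumptions and rates studied here are due to \citet{li2022frequency}, and theirs is the only earlier proof we know. Our Proposition~\ref{prop:descent} is their one-step recursion with better constants. Telescoping such a recursion and returning a random iterate follows \citet{ghadimi2013stochastic}; see \citet{bottou2018optimization} for noise that grows with the gradient. Separable quadratic upper bounds for sums of sparse functions are familiar from parallel coordinate descent \citep{richtarik2016parallel}. Bounds in a norm weighted by the learning rates also appear in work on matrix stepsizes \citep{li2023detcgd}.

\textbf{Random learning rates.}
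With a random learning rate, telescoping controls only the expected product of the learning rate and the squared gradient. H\"older's inequality separates the factors \citep{ward2018adagrad}, but it yields a lower moment of the gradient than we need. Closest to our weighting is the AdaGrad analysis of \citet{kavis2022high}. They divide the descent inequality by the stepsize, sum by parts, and bound the largest optimality gap by martingale concentration. Our weight is an affine substitute for the inverse stepsize, with a deterministic drift that makes a bound on the largest gap unnecessary. \citet{wang2023convergence} simplify the analysis of AdaGrad with a different auxiliary function. Binomial moments of update counters are used in block methods by \citet{lei2018asynchronous}, and the inverse moment we compute is classical \citep{chao1972negative}.

\textbf{Notations:} We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\norm{\cdot}_2$ for the spectral norm, and $\ind{\cdot}$ for an indicator.

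\section{Problem Setup}

The finite token set $X$ is the disjoint union of the users $U$ and the items $V$. The table $\Theta\in\RR^{|X|\times d}$ has one row $\theta_k$ for each token. Given a distribution $\cD$ on $U\times V$ and labels $y_{ij}\in\{-1,+1\}$, the objective is
\[
f(\Theta)=\EE_{(i,j)\sim\cD}\big[\ell(\theta_i,\theta_j;y_{ij})\big],
\qquad f^*=\inf_\Theta f(\Theta)>-\infty .
\]
The frequency $p_k$ is the probability that a pair drawn from $\cD$ contains $k$. Tokens with $p_k=0$ do not affect $f$, and we discard them.

\begin{algorithm}[ht]
\caption{SGD with token-dependent learning rates \citep{li2022frequency}}
\label{alg:sgd}
\begin{algorithmic}
\STATE \textbf{Input:} Horizon $T\ge1$, initial table $\Theta^0$, a rule for the learning rates $\eta_k^t$, and a random index $\tau\in\{0,\dots,T\}$ independent of the samples.
\FOR{$t=0,\dots,T$}
\STATE (1) Draw $\xi_t=(i_t,j_t)\sim\cD$, independently of the past.
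\STATE (2) Let $g^t$ be the gradient of $\Theta\mapsto\ell(\theta_{i_t},\theta_{j_t};y_{i_tj_t})$ at $\Theta^t$, with rows $g_k^t$.
\STATE (3) Set $\theta_k^{t+1}=\theta_k^t-\eta_k^tg_k^t$ for all $k\in X$.
\ENDFOR
\STATE \textbf{Output:} $\Theta^\tau$.
\end{algorithmic}
\end{algorithm}

All three methods we consider are instances of Algorithm~\ref{alg:sgd}. Let $\EE_t$ denote expectation given $\xi_0,\dots,\xi_{t-1}$, and let $\nabla f_k^t$ be row $k$ of $\nabla f(\Theta^t)$. We write $k\in\xi_t$ for $k\in\{i_t,j_t\}$. The row $g_k^t$ vanishes unless $k\in\xi_t$, and $\EE_tg_k^t=\nabla f_k^t$. Hence $\EE_t[g_k^t\mid k\in\xi_t]=\nabla f_k^t/p_k$. We make the two assumptions of \citet{li2022frequency}.

\begin{assumption}[Conditional variance]\label{ass:variance}
There are constants $\sigma_k\ge0$ such that, for all $k$ and $t$,
\[
\EE_t\big[\norm{g_k^t-\nabla f_k^t/p_k}^2\,\big|\,k\in\xi_t\big]\le\sigma_k^2 .
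\]
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
The loss $\ell(u,v;y)$ is twice differentiable and symmetric in $u$ and $v$. For some $L>0$, the bounds $\norm{\nabla^2_{uu}\ell}_2\le L$ and $\norm{\nabla^2_{uv}\ell}_2\le L$ hold everywhere.
\end{assumption}

The results are stated in terms of
\[
\Delta=f(\Theta^0)-f^*,\qquad
S=\sum_{l\in X}p_l\sigma_l^2,\qquad
S'=\sum_{l\in X}p_l^2\sigma_l^2,\qquad
M=\Delta+\frac SL .
\]
We take $\Delta,S>0$. Remark~\ref{rem:degenerate} covers the degenerate cases.

\section{Theoretical Results}

We first state the rates for known frequencies and compare them. We then turn to frequencies estimated by counters.

\subsection{Convergence with Known Frequencies}

In the next two theorems $\tau$ is uniform on $[T]$, which may be read as $\{1,\dots,T\}$ or as $\{0,\dots,T\}$.

\begin{theorem}[FA-SGD]\label{thm:fa}
Let Assumptions~\ref{ass:variance} and~\ref{ass:smooth} hold, and set
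\[
\eta_k^t=\min\Big\{\frac1{4L},\frac{\alpha}{\sqrt{Tp_k}}\Big\},
\qquad \alpha=\sqrt{\frac{\Delta}{LS}} .
\]
Then, for every $k\in X$,
\[
\EE\norm{\nabla f_k^\tau}^2\le
\max\Big\{\frac{16L\Delta}{T},\;4\sqrt{\frac{p_kSL\Delta}{T}}\Big\}.
\]
\end{theorem}

\begin{theorem}[Standard SGD]\label{thm:sgd}
Let Assumptions~\ref{ass:variance} and~\ref{ass:smooth} hold, and set $\eta_k^t=\min\{1/(4L),\alpha/\sqrt T\}$ with $\alpha=\sqrt{\Delta/(LS')}$. Then, for every $k\in X$,
\[
\EE\norm{\nabla f_k^\tau}^2\le
\max\Big\{\frac{16L\Delta}{T},\;4\sqrt{\frac{S'L\Delta}{T}}\Big\}.
\]
\end{theorem}

These are the two theorems of \citet[Section~3.1]{li2022frequency}, with the same learning rates and with explicit constants. Both schedules satisfy the same inequality,
\begin{equation}\label{eq:weighted}
\sum_{k\in X}\eta_k\,\EE\norm{\nabla f_k^\tau}^2\le\frac{4\Delta}{T},
\end{equation}
where we drop the superscript of $\eta_k^t$ because the rates are constant in time. Each theorem follows by keeping one term of the sum.

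\subsection{How much do rare tokens gain?}

Consider the number of iterations that brings the $T^{-1/2}$ term of each bound down to a given accuracy. For token $k$, this number is smaller for FA-SGD than for standard SGD by the factor $R_k=S'/(p_kS)$. As in \citet[Section~3.2]{li2022frequency}, this is a comparison of upper bounds. Their two families of distributions can be treated together.

\begin{corollary}[Exponential and Polynomial Tails]\label{cor:tails}
Suppose that all $\sigma_k$ are equal, and list the users $i_1,i_2,\dots$ by decreasing frequency.
\begin{itemize}[noitemsep,topsep=2pt]
\item[(1)] If $p_{i_n}\propto e^{-\lambda n}$ with $\lambda>0$, then $R_{i_n}\ge e^{\lambda(n-1)}/4$.
\item[(2)] If $p_{i_n}\propto n^{-\nu}$ with $\nu\ge2$, then $R_{i_n}\ge n^\nu/4$.
\end{itemize}
The same statements hold for items.
\end{corollary}

\subsection{Convergence with Online Frequency Estimates}

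Let $c_k^t=\sum_{s<t}\ind{k\in\xi_s}$ count the occurrences of $k$ before iteration $t$. CF-SGD uses $c_k^t/t$ in place of $p_k$.

\begin{theorem}[CF-SGD]\label{thm:cf}
Let Assumptions~\ref{ass:variance} and~\ref{ass:smooth} hold, and let $\tau$ be uniform on the integers in $[T/2,T]$. Set\footnote{The schedule displayed in the theorem of \citet{li2022frequency} has numerator $1$ in place of $\alpha$. We read this as a misprint, since the theorem goes on to define $\alpha$ and its proof uses the numerator $\alpha$.}
\begin{equation}\label{eq:cf-step}
\eta_k^t=\min\Big\{\frac1{4L},\frac{\alpha}{\sqrt{Tc_k^t/t}}\Big\},
\qquad \alpha=\sqrt{\frac{M}{LS}},
\end{equation}
with $\eta_k^t=1/(4L)$ when $c_k^t=0$. Then, for every $T\ge1$ and every $k\in X$,
\[
\EE\norm{\nabla f_k^\tau}^2\le\frac{160LM}{T}+40\sqrt{\frac{p_kSLM}{T}} .
\]
\end{theorem}

Since $\sqrt{SLM}\le\sqrt{SL\Delta}+S$, this gives the bound of \citet[Section~3.3]{li2022frequency}:
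\[
\EE\norm{\nabla f_k^\tau}^2=\mathcal O\Big(\frac{LM}{T}+\frac{\sqrt{p_k}\sqrt{SL\Delta}}{\sqrt T}+\frac{\sqrt{p_k}\,S}{\sqrt T}\Big).
\]
Their theorem also assumes $\norm{\nabla f}\le G$ and a lower bound on $T$ that depends on $G$ and the frequencies. Theorem~\ref{thm:cf} needs neither.

\begin{remark}[The weight]
For $t\ge T/2$, the inverse learning rate grows at most like $\sqrt{c_k^t}$, so an affine function of $c_k^t$ dominates it. We therefore weight the optimality gap by a constant plus $c_k^t+2p_k(T-t)$. The counter rises with probability $p_k$, and one step can at most double the gap, up to a quadratic term that we already control. The deterministic decrease of $2p_k$ per step pays for this rise.
\end{remark}

\section{Conclusion}

The token-dependent rates of FA-SGD and CF-SGD both follow from one averaged Taylor inequality and a telescoping sum. For CF-SGD, weighting the sum by the counter removes the need to show that the estimated frequencies are accurate. The bound therefore holds without a gradient bound, and it covers tokens too rare to be seen within the horizon. We have not addressed whether the rates are optimal.

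\appendix

\section{Analysis}\label{sec:analysis}

Every random variable below takes finitely many values, so all expectations are finite. We track three nonnegative quantities, the gap, the progress and the noise:
\[
F_t=f(\Theta^t)-f^*,\qquad
A_t=\sum_{l\in X}\eta_l^t\norm{\nabla f_l^t}^2,\qquad
B_t=L\sum_{l\in X}(\eta_l^tp_l\sigma_l)^2 .
\]
In all three schedules, $\eta_l^t$ lies in $[0,1/(4L)]$ and is determined by $\xi_0,\dots,\xi_{t-1}$.

\begin{proposition}\label{prop:descent}
For each of the three schedules, $\EE_tF_{t+1}\le F_t-\frac34A_t+B_t$.
\end{proposition}

\begin{proof}
By symmetry, $\norm{\nabla^2_{vv}\ell}_2\le L$ as well. The second-order Taylor remainder of $\ell$ for an increment $(a,b)$ is thus at most $\frac L2(\norm a+\norm b)^2\le L(\norm a^2+\norm b^2)$. Averaging over $(i,j)\sim\cD$ gives, for any matrix $H$ with rows $h_l$,
\begin{equation}\label{eq:taylor}
f(\Theta+H)\le f(\Theta)+\inner{\nabla f(\Theta)}{H}+Q(H),
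\qquad Q(H)=L\sum_{l\in X}p_l\norm{h_l}^2 .
\end{equation}
Let $H^t=\Theta^{t+1}-\Theta^t$, whose rows are $-\eta_l^tg_l^t$. Then $\EE_t\inner{\nabla f(\Theta^t)}{H^t}=-A_t$. A second moment is the squared mean plus the variance, so Assumption~\ref{ass:variance} gives
\[
p_l\,\EE_t\norm{g_l^t}^2=p_l^2\,\EE_t\big[\norm{g_l^t}^2\,\big|\,l\in\xi_t\big]\le\norm{\nabla f_l^t}^2+p_l^2\sigma_l^2 .
\]
Multiply by $L(\eta_l^t)^2$, sum over $l$, and use $L\eta_l^t\le\frac14$ to get
\begin{equation}\label{eq:quadratic}
\EE_tQ(H^t)\le\tfrac14A_t+B_t .
\end{equation}
Now apply $\EE_t$ to \eqref{eq:taylor} with $\Theta=\Theta^t$ and $H=H^t$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:fa} and~\ref{thm:sgd}]
For FA-SGD, $B_t\le L\alpha^2S/T=\Delta/T$. For standard SGD, $B_t\le L\alpha^2S'/T=\Delta/T$. Take expectations in Proposition~\ref{prop:descent} and sum over $t$. As $F_{T+1}\ge0$,
\[
\frac34\sum_{t=0}^T\EE A_t\le\Delta+(T+1)\frac\Delta T\le3\Delta .
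\]
Since $\PP(\tau=t)\le1/T$, this proves \eqref{eq:weighted}. In particular $\EE\norm{\nabla f_k^\tau}^2\le4\Delta/(T\eta_k)$, which is the stated bound for each schedule.
\end{proof}

For CF-SGD we need two more estimates. The first bounds the gap on the steps where a given counter rises.

\begin{proposition}\label{prop:hit}
For every $k\in X$, we have $\EE_t\big[\ind{k\in\xi_t}F_{t+1}\big]\le2p_kF_t+\frac12A_t+2B_t$.
\end{proposition}

\begin{proof}
Add the inequalities \eqref{eq:taylor} at $\Theta^t$ for $H^t$ and for $-H^t$. The linear terms cancel and $f(\Theta^t-H^t)\ge f^*$, so $F_{t+1}\le2F_t+2Q(H^t)$. Hence
\[
\ind{k\in\xi_t}F_{t+1}\le2\cdot\ind{k\in\xi_t}F_t+2Q(H^t).
\]
Apply $\EE_t$ and use \eqref{eq:quadratic}.
\end{proof}

The second bounds the noise, both alone and multiplied by a counter.

\begin{proposition}\label{prop:noise}
For the schedule \eqref{eq:cf-step}, there are constants $b_0,\dots,b_T\ge0$ such that, for every $k\in X$,
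\[
\EE B_t\le b_t,\qquad
\EE[c_k^tB_t]\le tp_kb_t,\qquad
\sum_{t=0}^Tb_t\le\frac{S}{8L}+2M .
\]
\end{proposition}

\begin{proof}
For $t=0$, take $b_0=S/(16L)\ge B_0$. Now fix $0\le s<t\le T$ and a token $l$. Let $Z=c_l^t-\ind{l\in\xi_s}$, which is $\mathrm{Binomial}(t-1,p_l)$ and independent of $\xi_s$. If $Z\ge1$ then $c_l^t\ge(Z+1)/2$, so in all cases
\[
(\eta_l^t)^2\le\frac{\ind{Z=0}}{16L^2}+\frac{2\alpha^2}{T}\cdot\frac{t}{Z+1}.
\]
We have $\PP(Z=0)=(1-p_l)^{t-1}$ and, by the binomial theorem,
\[
\EE\frac{tp_l}{Z+1}=\sum_{z=0}^{t-1}\binom{t}{z+1}p_l^{z+1}(1-p_l)^{t-1-z}\le1 .
\]
Multiply the bound on $(\eta_l^t)^2$ by $Lp_l^2\sigma_l^2$ and sum over $l$. Since $L\alpha^2S=M$, we obtain
\[
\EE[B_t\mid\xi_s]\le b_t:=\frac1{16L}\sum_{l\in X}p_l^2\sigma_l^2(1-p_l)^{t-1}+\frac{2M}{T}.
\]
It follows that $\EE B_t\le b_t$ and $\EE[c_k^tB_t]=\sum_{s<t}\EE\big[\ind{k\in\xi_s}B_t\big]\le tp_kb_t$. Summing the geometric series gives $\sum_{t=1}^Tb_t\le S/(16L)+2M$.
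\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cf}]
Fix $k$, and define
\[
m=1+Tp_k,\qquad
w_t=2m+c_k^t+2p_k(T-t),\qquad
\Phi_t=(w_t+2p_k)F_t .
\]
For $0\le t\le T$, the weight $w_t$ is determined by $\xi_0,\dots,\xi_{t-1}$ and is at least $2$. Moreover, $\Phi_{t+1}=(w_t+\ind{k\in\xi_t})F_{t+1}\ge0$. Adding $w_t$ times Proposition~\ref{prop:descent} to Proposition~\ref{prop:hit} gives
\[
\EE_t\Phi_{t+1}
\le\Phi_t-\big(\tfrac34w_t-\tfrac12\big)A_t+(w_t+2)B_t
\le\Phi_t-\tfrac12w_tA_t+2w_tB_t .
\]
Here $\Phi_0=(2m+2p_k(T+1))\Delta\le4m\Delta$. By Proposition~\ref{prop:noise},
\[
\EE[w_tB_t]\le\big(2m+tp_k+2p_k(T-t)\big)b_t\le4mb_t .
\]
Telescoping therefore yields
\begin{equation}\label{eq:telescoped}
\frac1{2m}\sum_{t=0}^T\EE[w_tA_t]\le4\Delta+8\sum_{t=0}^Tb_t\le4\Delta+\frac SL+16M\le20M .
\end{equation}

Now let $T/2\le t\le T$. The AM--GM inequality gives $w_t\ge2m+c_k^t\ge2\sqrt{2mc_k^t}$. Together with $w_t\ge2m$ and \eqref{eq:cf-step}, this shows that on every sample path
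\[
\frac1{\eta_k^t}\le\max\Big\{4L,\frac{\sqrt{2c_k^t}}{\alpha}\Big\}\le\frac{w_t}{2m}\,K,
\qquad\text{where } K=\max\Big\{4L,\frac{\sqrt m}{\alpha}\Big\}.
\]
Thus $\norm{\nabla f_k^t}^2\le A_t/\eta_k^t\le Kw_tA_t/(2m)$. The interval $[T/2,T]$ contains at least $T/2$ integers, so \eqref{eq:telescoped} implies
\[
\EE\norm{\nabla f_k^\tau}^2\le\frac{40KM}{T}.
\]
Finally, $M\ge S/L$ gives $1/\alpha\le L$. Since $\sqrt m\le1+\sqrt{Tp_k}$, we have $K\le4L+\sqrt{Tp_k}/\alpha$. Substituting $M/\alpha=\sqrt{SLM}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tails}]
We first check that $\sum_{i\in U}p_i^2\ge p_{i_1}/2$. In case (1), two geometric sums give
\[
\sum_{i\in U}p_i^2=p_{i_1}\frac{1+e^{-\lambda|U|}}{1+e^{-\lambda}}\ge\frac{p_{i_1}}2 .
\]
In case (2), $p_{i_1}\ge1/\sum_{n\ge1}n^{-2}\ge1/2$, so the term $p_{i_1}^2$ alone suffices. The variances are equal and $\sum_{l\in X}p_l=2$, hence
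\[
R_{i_n}=\frac{\sum_{l\in X}p_l^2}{2p_{i_n}}\ge\frac{p_{i_1}}{4p_{i_n}} .
\]
This is the claim in both cases. For items, replace $U$ by $V$.
\end{proof}

\begin{remark}[Degenerate cases]\label{rem:degenerate}
If $S=0$, we read $\alpha=\infty$, so all learning rates equal $1/(4L)$ and $B_t=0$. Proposition~\ref{prop:descent} then gives $\sum_{t=0}^T\EE\norm{\nabla f(\Theta^t)}^2\le16L\Delta/3$, which implies all three theorems. If $S>0$ and $\Delta=0$, then FA-SGD and standard SGD stay at the minimizer $\Theta^0$, and the proof of Theorem~\ref{thm:cf} applies unchanged.
\end{remark}

\end{document}
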